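\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

\title{\bf Boosting under double sparsity:\\
A sharp trade-off between base-learners and sample size for many large Gaussian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse group boosting combines individual and group base-learners in order to imitate the sparse group lasso. We determine how many base-learners this aim requires in linear regression with independent standard Gaussian covariates. There are $G$ groups of $b\le n/2$ variables, $s\le n$ groups contain $k$ active variables each, and $\log n\ll\log G\ll n$. If $b\gg k^2\log G$, sparse group boosting with a fixed learning rate fails with fewer than $(2-o(1))sk\log G$ observations, for every mixing parameter and stopping time and even without noise. The sparse group lasso needs only of order $s\log G+sk\log(esb)$. Our main result explains this gap. Fix $J\le k$ and $\gamma\in(0,1)$, and let $k\log G=b^{o(1)}$. With between $b^J$ and $b^{J+1-\gamma}$ base-learners per group, the critical sample size of boosting is $N_J=2sk\log G/J$. Above it, the best worst-case squared error is asymptotically $\sigma^2N_J/(n-N_J)$, where $\sigma^2$ is the noise variance. The lower bound holds for every greedy procedure that selects by within-group quadratic scores and runs for $G^{o(1)}$ iterations, whatever its update rule. It is attained, up to an exponentially small remainder, by ordinary $\mathcal L^2$ boosting with ridge base-learners on subsets of at most $J$ variables. These subsets can be selected by sorting.
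\end{abstract}

\section{Introduction}

Covariates often come in groups of which only a few matter, and of a relevant group only a few members may matter. Genes within pathways are a typical example. The sparse group lasso (Simon et al., 2013) was designed for this double sparsity. It is known to need fewer observations than the lasso and the group lasso in suitable regimes (Cai, Zhang and Zhou, 2022), and thresholding algorithms also reach the optimal rate (Zhang et al., 2023). Model-based boosting (B\"uhlmann and Hothorn, 2007) handles structure differently, through its list of base-learners. Obster and Heumann (2022) proposed to put every variable and every group on this list and to balance the two kinds by their degrees of freedom, building on Hofner et al.\ (2011). They analysed the selection in one iteration and found empirically that the method competes with the sparse group lasso. Later they calibrated the degrees of freedom by simulation (Obster and Heumann, 2024). Whether the method inherits the statistical advantage of the sparse group lasso has remained open.

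We show that for many large Gaussian groups it does not, and that the number of base-learners is the reason. A base-learner of a relevant group is selected only if it beats the best of $G$ irrelevant groups, and this costs $2\log G$ on the chi-square scale. A single variable pays this cost alone. A whole group shares it among all its active variables, but adds too much noise. A subset containing $J$ active variables divides the cost by $J$, and about $b^J$ subsets are needed to be sure of having one. Theorem~\ref{th:lower} shows that, for large groups, no other quadratic scores do better. Theorem~\ref{th:upper} shows that boosting with subsets attains this bound, including its constant.

The available theory for $\mathcal L^2$ boosting in high dimensions mostly concerns individual base-learners (B\"uhlmann, 2006; Luo, Spindler and Kueck, 2016). For orthogonal matching pursuit with Gaussian design, Tropp and Gilbert (2007) and Fletcher and Rangan (2012) gave sufficient sample sizes, the latter with the constant 2. Our upper bound adapts their idea of a run restricted to the true support, and our stopping rule is of the type used by Fletcher and Rangan. Greedy selection of subsets weighted by their complexity appears in Huang, Zhang and Metaxas (2011), and sorting within groups in Roth et al.\ (2016). Oymak et al.\ (2015) proved limits for convex combinations of norms under simultaneous structures. We know of no earlier lower bound for boosting in terms of the number of base-learners. That bound, and the fact that it is exact, are the main contribution of this article.

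\subsection{Notation and general setup}

We observe $X\in\mathbb R^{n\times p}$, $n\ge3$, and
\[
y=X\beta+\sigma\xi ,\qquad \sigma\ge0,
\]
where all entries of $X$ and $\xi$ are independent and standard normal. The $p=Gb$ variables form $G$ disjoint groups of size $b$, with blocks $X_g$ and coefficients $\beta_g$. We write $x_j$ for a column, $X_V$ for the columns in a set $V$, and
\[
\ell=\log G .
\]
Group $g$ is \emph{relevant} if $\beta_g\ne0$, and variable $j$ is \emph{active} if $\beta_j\ne0$. For $1\le s\le G$ and $1\le k\le b$, the class $\Theta(s,k)$ consists of the vectors with at most $s$ relevant groups and at most $k$ active variables in each. Such a vector is \emph{flat} if it has $sk$ non-zero entries, all of the same absolute value. We use $\norm\cdot$ for the Euclidean and operator norms and $\norm\cdot_F$ for the Frobenius norm. Two quantities appear throughout:
\[
R(\beta)=\frac{\norm\beta^2}{\norm\beta^2+\sigma^2},\qquad N_J=\frac{2sk\ell}{J}.
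\]
The first is the proportion of the variance of $y$ that the covariates explain.

We fix a tolerance $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/100$. In all statements, $c>0$ is a sufficiently small constant that depends only on $\varepsilon$. The lower bounds assume
\begin{equation}\tag{A}\label{A}
b\le n/2,\qquad s\le n,\qquad \max\{k,\ell\}\le cn,\qquad \log n\le c\ell .
\end{equation}

\subsection{The sparse group lasso}

The sparse group lasso minimizes $\norm{y-X\beta}^2+\lambda_1\norm\beta_1+\lambda_2\sum_g\norm{\beta_g}$. Put
\begin{equation}\label{eq:sgl}
N_{\mathrm{sgl}}=s\log(G/s)+sk\log(esb).
\end{equation}
Let $\beta\in\Theta(s,k)$ and $n\ge CN_{\mathrm{sgl}}$ for a large absolute constant $C$. Cai, Zhang and Zhou (2022, Theorems 1 and 4) show that, with suitable tuning and high probability, the squared error is $O(\sigma^2N_{\mathrm{sgl}}/n)$, and that the constrained version recovers $\beta$ exactly if $\sigma=0$. They locate the advantage over both the lasso and the group lasso in the regime $b\gg\ell\gg\log(esb)$, $1\ll k\ll b/\log(esb)$. This is why we study many large groups.

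\subsection{Model-based boosting}

A ridge base-learner consists of a set $V$ of variables from one group and a positive semidefinite penalty matrix $\Omega$. Its hat matrix and its \emph{score matrix} are
\[
H=X_V(X_V^\top X_V+\Omega)^{-1}X_V^\top,\qquad Q=2H-H^2 .
\]
Given a learning rate $\nu\in(0,1]$, $\mathcal L^2$ boosting starts at $\widehat\beta^{[0]}=0$ and repeats the following steps.
\begin{enumerate}
\item Compute the residual $u=y-X\widehat\beta^{[m]}$.
\item Select the base-learner with the smallest residual sum of squares $\norm{u-Hu}^2$, that is, with the largest score $u^\top Qu$.
\item Add $\nu(X_V^\top X_V+\Omega)^{-1}X_V^\top u$ to the coefficients in $V$ to obtain $\widehat\beta^{[m+1]}$.
\end{enumerate}
Because $2\nu H-\nu^2H^2-\nu Q=\nu(1-\nu)H^2$, every iteration satisfies
\begin{equation}\label{eq:descent}
\norm{u-\nu Hu}^2\le\norm u^2-\nu\,u^\top Qu .
\end{equation}
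\emph{Sparse group boosting} with mixing parameter $\alpha\in[0,1]$ has $b+1$ base-learners per group, with penalties $\Omega=\lambda I$. The degrees of freedom $\tr Q$ are $\alpha$ for each single variable and $1-\alpha$ for the whole group. Base-learners with zero degrees of freedom are dropped.

\section{Quadratic selection scores and preliminary results}

The lower bounds use nothing about boosting except the way in which a group enters the model.

\begin{definition}[Greedy procedure]\label{def:greedy}
Let $\Gamma=(X_g^\top X_g)_{g\le G}$. A \emph{greedy procedure with $L$ scores per group} assigns to each group between one and $L$ matrices
\[
Q_{g,i}=X_gA_{g,i}X_g^\top ,
\]
where $A_{g,i}$ is non-zero, positive semidefinite and a measurable function of $\Gamma$. In each iteration it computes a vector $u\in\mathbb R^n$ from $y$, $\Gamma$, the earlier selections and the blocks of the groups selected so far. It halts if $u=0$. Otherwise it selects a pair $(g,i)$ that maximizes $u^\top Q_{g,i}u$, with ties broken in a fixed order. Its estimate vanishes on every group that has not yet been selected.
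\end{definition}

This covers boosting with any linear base-learners inside the groups, with any degrees of freedom computed from $\Gamma$ and any learning rate. The vector $u$ may be the negative gradient of any loss, and earlier coefficients may be refitted or shrunk. Orthogonal matching pursuit and its group version, with the usual correlation scores, are therefore covered as well.

For a randomly oriented unit vector $u$, the mean of $nu^\top Qu$ is $\tr Q$. The best of $G$ groups exceeds this mean, and the next lemma shows that the excess is essentially at least
\[
D(Q)=\max\Big\{2\ell\norm Q,\ \tfrac12\sqrt\ell\,\norm Q_F\Big\}.
\]

\begin{lemma}[Upper tail of an irrelevant score]\label{lem:tail}
Assume \eqref{A}. Let $Q\ne0$ be a fixed positive semidefinite $n\times n$ matrix of rank at most $n/2$, and let $\omega$ be uniform on the unit sphere. Then
\[
P\big(n\omega^\top Q\omega\ge\tr Q+(1-2\delta)D(Q)\big)\ge G^{-1+\delta/2}.
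\]
\end{lemma}

A relevant group whose signal raises its scores by less than this margin loses the first iteration. It also loses the later ones, although $u$ then depends on the data in a complicated way.

\begin{lemma}[Hidden groups]\label{lem:hidden}
Assume \eqref{A} and $LM\le G^{7c}$, and consider a greedy procedure with $L$ scores per group. Let $\beta$ be independent of $(X,\xi)$, and let its set $S$ of relevant groups have size $s$. Suppose that $S$ is uniformly distributed, or that the $A_{g,i}$ are the same functions of $X_g^\top X_g$ in every group. Let $\cH\subseteq S$ be determined by $(\Gamma,\beta)$, and put
\[
v_g=X_g\beta_g,\qquad z=\sum_{g\in\cH}v_g+\sigma\xi .
\]
The probability that
\begin{equation}\label{eq:hidden}
n\,v_g^\top Q_{g,i}v_g\le(1-4\delta)D(Q_{g,i})\norm z^2\quad\text{for all }g\in\cH\text{ and all }i,
\end{equation}
and yet a group in $\cH$ is selected in the first $M$ iterations, is at most $G^{-2c}$.
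\end{lemma}

All proofs are given in the appendix.

\section{Sparse group boosting and subgroup boosting}

\subsection{Limits of the sparse group boosting}

\begin{theorem}[Sparse group boosting misses flat signals]\label{th:sgb}
Assume \eqref{A} and $G^{-c}\le\nu\le1$. Let $\beta\in\Theta(s,k)$ be flat, with
\[
nR(\beta)\le(1-\varepsilon)\,s\,\min\Big\{2k\ell,\ \frac{\sqrt{b\ell}}{128}\Big\}.
\]
Fix any set of at most $G^c$ mixing parameters in $[0,1]$. With probability at least $1-\varepsilon$, the following holds for all of them. No base-learner of a relevant group is selected in the first $n^4/\nu$ iterations, and
\[
\norm{\widehat\beta^{[m]}-\beta}\ge\norm\beta-e^{-n}\norm y\qquad\text{for every }m\ge0 .
\]
\end{theorem}

If $b\ge2^{16}k^2\ell$, the condition reads $nR(\beta)\le(1-\varepsilon)N_1$. Since $R(\beta)\le1$, the method then fails for $n\le(1-\varepsilon)2sk\ell$, however strong the signal is. Theorem~\ref{th:upper} will show that component-wise ridge boosting already succeeds just above $N_1$. In this regime the group base-learners therefore give no first-order gain in the worst case. The statement is simultaneous over a grid of mixing parameters and over all iterations, so choosing them by cross-validation does not help.

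\subsection{Limits of any set of base-learners}

One might hope to repair this with other subsets, other penalty matrices or other degrees of freedom. The next theorem bounds what any such choice can achieve.

\begin{theorem}[Lower bound for all greedy procedures]\label{th:lower}
Assume \eqref{A} and $LM\le G^c$. Let $J\in\{1,\dots,k\}$ satisfy
\begin{equation}\label{eq:budget}
J=k\qquad\text{or}\qquad L\Big(\frac{k^6\ell}{cb}\Big)^{J+1}\le1 ,
\end{equation}
and let $r>0$ satisfy $nr^2/(r^2+\sigma^2)\le(1-\varepsilon)N_J$. For every greedy procedure with $L$ scores per group there is a flat $\beta\in\Theta(s,k)$ with $\norm\beta=r$ and the following property. With probability at least $1-\varepsilon$, at least $(1-\varepsilon)s$ relevant groups are not selected in the first $M$ iterations, and hence
\[
\min_{m\le M}\norm{\widehat\beta^{[m]}-\beta}^2\ge(1-\varepsilon)r^2 .
\]
\end{theorem}

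The proof separates two kinds of scores. If $\norm Q_F$ is large compared with $\norm Q$, the margin $D(Q)$ exceeds what $k$ active variables can contribute. Otherwise $Q$ responds appreciably to only a few columns. Under \eqref{eq:budget}, $L$ such sets of columns are too few to catch $J+1$ active variables at once.

\subsection{Definition and properties of the subgroup boosting}

For an integer $J\ge1$, \emph{subgroup boosting} is $\mathcal L^2$ boosting with one ridge base-learner for every set $V$ of between one and $J$ variables from the same group. There are at most $b^J$ such sets per group. The penalty of $V$ is $\lambda_VI$ with
\[
\lambda_V=\frac{16J}{\delta}\,n\,w_V,\qquad w_V=1+\frac{\delta|V|}{J}.
\]
The slight increase of $w_V$ with $|V|$ keeps inactive variables from being selected together with active ones. Put
\[
Z_V(u)=\frac{\norm{X_V^\top u}^2}{w_V\norm u^2},\qquad \tau=2(1+\delta)\ell .
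\]
We stop as soon as $u=0$ or $\max_VZ_V(u)\le\tau$, and at the latest after $M_0=\lceil32Jn^2/(\delta\nu)\rceil$ iterations. The rule involves neither $\sigma$ nor the sparsity.

The subsets need not be enumerated. In the \emph{sorted version} we select the set with the largest $Z_V(u)$ and update as before. The best set of a given size in a group consists of the variables with the largest $|x_j^\top u|$. Selection thus takes $O(np+p\log b)$ operations, essentially as in component-wise boosting. Both versions are greedy procedures with at most $b^J$ scores per group.

\begin{theorem}[Error of the subgroup boosting]\label{th:upper}
Let $\beta\ne0$ have $k_g$ active variables in group $g$, and put
\[
N=2\ell\sum_{g:\,k_g>0}\max\{1,k_g/J\}.
\]
Assume $J\log(nb/\nu)\le c\ell$ and $n>(1+\varepsilon)N$. With probability at least $1-\varepsilon$, either version of the subgroup boosting selects only active variables and returns an estimate with
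\[
\norm{\widehat\beta-\beta}^2\le\max\Big\{\sigma^2\frac{(1+\varepsilon)N}{n-(1+\varepsilon)N},\ e^{-n}\norm\beta^2\Big\}.
\]
\end{theorem}

Condition \eqref{A} is not needed here. For $\beta\in\Theta(s,k)$ and $J\le k$ we have $N\le N_J$, and $J=1$ gives component-wise ridge boosting.

Two other choices of $J$ are of interest. If $\log(nb/\nu)\le c\ell$, the largest admissible $J$ gives $N=O(s\ell+sk\log(nb/\nu))$ without knowledge of $s$ or $k$. This is the order \eqref{eq:sgl} of the sparse group lasso, with $\log(nb/\nu)$ in place of $\log(esb)$. If $k\log(nb/\nu)=o(\ell)$ and $s\ell=o(n)$, then $J=k$ gives a first term of $(1+\varepsilon+o(1))2\sigma^2s\ell/n$. No estimator can improve the constant 2. This follows from Su and Cand\`es (2016, Theorem 1.3), applied to vectors supported on the first variable of each group.

\subsection{The number of base-learners and the sample size}

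Theorems~\ref{th:lower} and~\ref{th:upper} meet.

\begin{corollary}[Exact threshold and error]\label{cor}
Fix an integer $J\ge1$, numbers $\gamma,\varepsilon\in(0,1)$ and $\nu\in(0,1]$. Consider a sequence of problems with $n\to\infty$, $J\le k$, $b\le n/2$, $s\le n$ and
\[
k\ell=b^{o(1)},\qquad \log(nM)=o(\ell),\qquad M\ge n^3,\qquad b^J\le L\le b^{J+1-\gamma}.
\]
For all large $n$ the following statements hold, each with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(a)] Let $\limsup n/N_J<1$. For every greedy procedure with $L$ scores per group, every $\sigma\ge0$ and every $r>0$, there is $\beta\in\Theta(s,k)$ of norm $r$ at which the squared error is at least $(1-\varepsilon)r^2$ in all of the first $M$ iterations.
\item[(b)] Let $\liminf n/N_J>1$ and put $e_J=\sigma^2N_J/(n-N_J)$. For every such procedure there is $\beta\in\Theta(s,k)$ at which the squared error is at least $(1-\varepsilon)e_J$ in all of the first $M$ iterations. Subgroup boosting with a sufficiently small fixed $\delta$ is such a procedure and stops within $M$ iterations. At every non-zero $\beta\in\Theta(s,k)$ its squared error is at most $(1+\varepsilon)e_J+e^{-n}\norm\beta^2$.
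\end{enumerate}
\end{corollary}

The critical sample size is thus a step function of $\log L/\log b$. Going from $b$ to $b^{1.99}$ base-learners per group gains nothing to first order, while $b^2$ base-learners halve the sample size if $k\ge2$. Refitting, line searches and other loss functions cannot move the steps. The form of $e_J$ is familiar from the noise sensitivity of the lasso (Donoho, Maleki and Montanari, 2011).

The order of the threshold is also determined when $J$ grows. Assume \eqref{A}, $LM\le G^c$, $L\ge b\ge(k^6\ell/c)^2$ and $k\log(nb/\nu)\le c\ell$. Then \eqref{eq:budget} holds for $J=\min\{k,\lfloor2\log L/\log b\rfloor\}$, and $L$ base-learners suffice for Theorem~\ref{th:upper} with $J=\min\{k,\lfloor\log L/\log b\rfloor\}$. These two values differ by a factor of at most three. The threshold therefore has order
\[
s\ell\,\max\Big\{1,\frac{k\log b}{\log L}\Big\}.
\]
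In the same regime $N_{\mathrm{sgl}}=O(s\ell)$. To match the sparse group lasso up to a constant factor, boosting then needs a number of base-learners per group whose logarithm is of order $k\log b$, and this number suffices.

\section{A worked example}

The gap can be polynomial in the sample size. Let $k\to\infty$, $G=\lceil e^{k^2}\rceil$, $s=b=k^5$ and $\nu=0.1$. Then $N_1\sim2k^8$, $N_k\sim2k^7$ and $N_{\mathrm{sgl}}\sim k^7$.

Take $\sigma=0$, $n=\lceil k^{7.5}\rceil$ and a flat $\beta$. With high probability the sparse group lasso recovers $\beta$ exactly, and subgroup boosting with $J=k$ has relative squared error at most $e^{-n}$. Sparse group boosting has relative error at least $1-o(1)$ at every iteration.

Now take $\sigma=1$ and $n=k^9$. There is a flat $\beta$ at which the squared error of sparse group boosting stays above $(1-\varepsilon)2/k$. For subgroup boosting it is at most about $2/k^2$. The ratio is of order $n^{1/9}$.

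\section{Conclusion, limitations and future work}

For many large Gaussian groups, the number of base-learners decides how much of a doubly sparse structure boosting can use. Individual and whole-group base-learners together do no better in the worst case than individual ones alone, whatever the mixing parameter. Subsets of intermediate size close the gap to the sparse group lasso. They need no change to the boosting update, and sorting makes them cheap to select.

The results concern independent Gaussian covariates and a number of groups that is at least a large power of $n$. We have not optimized the constants or the power $k^6$, and we make no claim about small data sets. For groups with $\ell\ll b\ll k^2\ell$, Theorem~\ref{th:sgb} gives a lower bound of order $s\sqrt{b\ell}$, which we do not claim to be sharp. Definition~\ref{def:greedy} excludes base-learners that span several groups. It also excludes degrees of freedom that depend on correlations between groups, as in the balancing algorithm of Obster and Heumann (2024). These cases, and correlated designs, remain open.

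\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press.

B\"uhlmann, P. (2006). Boosting for high-dimensional linear models. \emph{Ann. Statist.} 34.

B\"uhlmann, P. and Hothorn, T. (2007). Boosting algorithms: regularization, prediction and model fitting. \emph{Statist. Sci.} 22.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68. arXiv:1909.09851.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland.

Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory} 57.

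Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. \emph{IEEE Trans. Signal Process.} 60. arXiv:1105.5853.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64.

Hofner, B., Hothorn, T., Kneib, T. and Schmid, M. (2011). A framework for unbiased model selection based on boosting. \emph{J. Comput. Graph. Statist.} 20.

Huang, J., Zhang, T. and Metaxas, D. (2011). Learning with structured sparsity. \emph{J. Mach. Learn. Res.} 12.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

Luo, Y., Spindler, M. and Kueck, J. (2016). High-dimensional $L_2$-boosting: rate of convergence. arXiv:1602.08927.

Obster, F. and Heumann, C. (2022). Sparse-group boosting: unbiased group and variable selection. arXiv:2206.06344.

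Obster, F. and Heumann, C. (2024). Sparse-group boosting with balanced selection frequencies: a simulation-based approach and R implementation. arXiv:2405.21037.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory} 61.

Roth, I., Kliesch, M., Flinth, A., Wunder, G. and Eisert, J. (2016). Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. arXiv:1612.07806.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory} 53.

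Zhang, Y., Li, Z., Liu, S. and Yin, J. (2023). A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.
\par\endgroup

\appendix
\section{Proofs}

Except in the proof of Corollary~\ref{cor}, $o(1)$ denotes a quantity bounded by a function of $(c,\varepsilon)$ that tends to zero as $c\to0$ with $\varepsilon$ fixed. The hypotheses of each lemma and theorem imply $n,\ell\ge1/c$. We write $\widehat v=v/\norm v$ for non-zero $v\in\mathbb R^n$, and we use three standard facts.
\begin{itemize}
\item[(F1)] For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
\item[(F2)] For a standard Gaussian vector $W$ and positive semidefinite $Q$,
\[
P\big(W^\top QW>\tr Q+2\norm Q_F\sqrt t+2\norm Qt\big)\le e^{-t},
\]
and $P(\chi^2_d<d-2\sqrt{dt})\le e^{-t}$ (Laurent and Massart, 2000, Lemma 1).
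\item[(F3)] If $\omega$ is uniform on the unit sphere of a subspace of dimension at least $n-1$ and $x$ is fixed, then $|\ip x\omega|\le2\norm x\sqrt{t/n}$ with probability at least $1-2e^{-t}$ (Ball, 1997, Lemma 2.2).
\end{itemize}
Given $\Gamma$, the blocks $X_g$ are independent, and the law of each is invariant under left multiplication by orthogonal matrices. The spectrum of $Q_{g,i}$ and the numbers $\norm{v_g}$ and $v_g^\top Q_{g,i}v_g$ are functions of $(\Gamma,\beta)$.

\subsection{Proof of Lemma \ref{lem:tail}}

Normalize $\norm Q=1$, and write $F=\norm Q_F$, $D=D(Q)$ and $B=Q-(\tr Q/n)I$. The rank condition gives $(\tr Q)^2\le nF^2/2$. Hence
\[
\tr B=0,\qquad \norm B\le1,\qquad F^2/2\le\tr(BQ)=\norm B_F^2\le F^2 .
\]
Let $\omega=W/\norm W$, where $W$ has law $P=\mathcal N(0,I)$. The event in the lemma is
\[
E=\{nW^\top BW/\norm W^2\ge(1-2\delta)D\}.
\]
We construct a law $P'$ with $P'(E)=1-o(1)$ and $\mathrm{KL}(P'\|P)\le(1-\delta)\ell$.

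\emph{Case $F\le4\sqrt\ell$.} Here $D=2\ell$. Let $e$ be a unit top eigenvector of $Q$, let $\mu^2=2(1-\delta)\ell$, and take $P'=\mathcal N(\mu e,I)$. The divergence is $(1-\delta)\ell$. Since $\tr Q/n\le4\sqrt{\ell/n}$, the mean of $W^\top BW$ under $P'$ is
\[
\mu^2(1-\tr Q/n)=(1-\delta-o(1))D .
\]
Its variance is at most $2F^2+4\mu^2\le40\ell=o(1)D^2$.

\emph{Case $F>4\sqrt\ell$.} Here $D=\sqrt\ell F/2$. Take $P'=\mathcal N(0,I+\kappa Q)$ with $\kappa=\sqrt\ell/F<1/4$. From $x-\log(1+x)\le x^2/2$, the divergence is at most $\kappa^2F^2/4=\ell/4$. The mean of $W^\top BW$ is $\kappa\tr(BQ)\ge D$, and its variance is at most $4F^2=16D^2/\ell$.

In both cases $\norm W^2$ has mean $(1+o(1))n$ and variance at most $4n$ under $P'$. Chebyshev's inequality gives $P'(E)=1-o(1)$. The data processing inequality yields
\[
\mathrm{KL}(P'\|P)\ge P'(E)\log\frac1{P(E)}-\log2 ,
\]
so $\log(1/P(E))\le(1-\delta/2)\ell$. \qed

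\subsection{Proof of Lemma \ref{lem:hidden}}

Define the \emph{level} of group $g$ by
\[
q_g=\max_i\{\tr Q_{g,i}+(1-3\delta)D(Q_{g,i})\},
\]
which is a function of $\Gamma$. Let $K=\lceil G^{1-\delta/4}\rceil$, and let $q_*$ be the $K$-th largest level. At most $K-1$ levels exceed $q_*$. Either $S$ is uniform and independent of $\Gamma$, or the levels are exchangeable and independent of $S$. In both cases
\begin{equation}\label{eq:rank}
P\big(\max_{g\in S}q_g>q_*\big)\le s(K-1)/G\le nG^{-\delta/4}.
\end{equation}
Steps 1 and 2 are conditional on $(\Gamma,\beta)$.

\medskip\noindent\emph{Step 1: some irrelevant group always reaches $q_*$.} We claim that, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:competitor}
\max_{g\notin S}\max_i\,n\,u^\top Q_{g,i}u\ge q_*\qquad\text{for all unit vectors }u .
\end{equation}
This is an analogue of the fact that a Gaussian polytope contains a large ball (Gluskin, 1989).

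At least $K-s\ge K/2$ irrelevant groups have $q_g\ge q_*$. In each of them choose a score $Q$ that attains $q_g$. For fixed $u$, the events
\[
nu^\top Qu\ge\tr Q+(1-2\delta)D(Q)
\]
are independent across these groups. By rotation invariance and Lemma~\ref{lem:tail}, each has probability at least $G^{-1+\delta/2}$. So none of them occurs with probability at most $\exp(-G^{\delta/4}/2)$.

Take a $(1/n)$-net of the unit sphere with at most $(3n)^n$ points. Since $n\le G^c$, we have $(3n)^n\exp(-G^{\delta/4}/2)\le e^{-n}$. Moving a unit vector by at most $1/n$ changes $nu^\top Qu$ by at most $2\norm Q\le\delta D(Q)$. This proves \eqref{eq:competitor}.

\medskip\noindent\emph{Step 2: the scores of a group in $\cH$.} Let $\cF$ be generated by $\Gamma$, $\beta$, $z$ and the blocks $X_g$ with $g\notin\cH$. Let $u$ be an $\cF$-measurable unit vector. Fix $g\in\cH$ and $i$, and write $v=v_g$, $Q=Q_{g,i}$ and $F=\norm Q_F$. Almost surely $v\ne0$ and $z\ne0$. We claim that for $1\le t\le n/36$, with probability at least $1-8e^{-t}$,
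\begin{equation}\label{eq:score}
nu^\top Qu\le\tr Q+10F\sqrt t+\Big(\big(1+2\sqrt{t/n}\big)\frac{\sqrt{n\,v^\top Qv}}{\norm z}+6\sqrt{t\norm Q}\Big)^2 .
\end{equation}

We first bound $\theta=\ip u{\widehat v}$. The direction $\widehat v$ is uniform and independent of $z-v$. By (F3), outside an event of probability $2e^{-t}$,
\[
|\ip z{\widehat v}|\le\norm v+2\sqrt{t/n}\,(\norm z+\norm v).
\]
Rotating $\xi$ and all blocks in $\cH$ simultaneously preserves their joint law and rotates $z$. Given $\cF$, the law of $\widehat v$ is therefore invariant under the orthogonal maps that fix $z$. Applying (F3) in $z^\perp$ gives
\[
|\theta|\le|\ip{\widehat z}{\widehat v}|+2\sqrt{t/n}
\]
outside a further event of probability $2e^{-t}$. Together,
\begin{equation}\label{eq:theta}
|\theta|\le\big(1+2\sqrt{t/n}\big)\frac{\norm v}{\norm z}+4\sqrt{t/n}.
\end{equation}

Next condition on $v$, on $\xi$ and on all blocks other than $X_g$. This fixes $z$, $u$ and $\theta$, and the law of $X_g$ remains invariant under the orthogonal maps that fix $v$. So $u^\top Qu$ has the conditional law of
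\[
(\theta\widehat v+\theta'\omega)^\top Q(\theta\widehat v+\theta'\omega),
\]
where $\theta'=\sqrt{1-\theta^2}$ and $\omega$ is uniform on the unit sphere of $v^\perp$, independently of $X_g$. Put $\mu=\sqrt n\,|\theta|\,\norm{Q^{1/2}\widehat v}$. After multiplication by $n$, the first term of the expansion is $\mu^2$. By (F3) and $\norm{Q\widehat v}\le\norm Q^{1/2}\norm{Q^{1/2}\widehat v}$, the cross term is at most $4\mu\sqrt{t\norm Q}$, except with probability $2e^{-t}$.

For the last term write $\omega=\Pi W/\norm{\Pi W}$, where $\Pi$ projects onto $v^\perp$ and $W$ is standard Gaussian. By (F2), except with probability $2e^{-t}$,
\[
n\omega^\top Q\omega\le\frac{\tr Q+2F\sqrt t+2t\norm Q}{1-3\sqrt{t/n}}\le\tr Q+10F\sqrt t+4t\norm Q .
\]
Here we used $(1-3x)^{-1}\le1+6x\le2$ for $0\le x\le1/6$, and $\tr Q\le\sqrt nF$. Adding the three terms gives
\[
nu^\top Qu\le\tr Q+10F\sqrt t+\big(\mu+2\sqrt{t\norm Q}\big)^2 .
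\]
Inserting \eqref{eq:theta} proves \eqref{eq:score}.

\medskip\noindent\emph{Step 3: comparison with a restricted run.} Run the procedure with the maximization restricted to groups outside $\cH$. Since $y=z+\sum_{g\notin\cH}X_g\beta_g$, all vectors $u$ of this run are $\cF$-measurable. Apply \eqref{eq:score} with $t=11c\ell$ to their directions in the first $M$ iterations and to all scores of all groups in $\cH$. There are at most $sLM\le G^{8c}$ combinations, so the total failure probability is at most $8G^{-3c}$.

We have $F\sqrt t=o(1)D(Q)$ and $t\norm Q=o(1)D(Q)$. If \eqref{eq:hidden} holds, \eqref{eq:score} therefore gives
\[
n\,\widehat u^{\,\top}Q_{g,i}\widehat u\le\tr Q_{g,i}+(1-4\delta+o(1))D(Q_{g,i})<q_g .
\]
Outside the event in \eqref{eq:rank} we have $q_g\le q_*$, and by \eqref{eq:competitor} an irrelevant group has a strictly larger score. By induction, the actual run coincides with the restricted run for $M$ iterations. The exceptional events have total probability at most $nG^{-\delta/4}+e^{-n}+8G^{-3c}\le G^{-2c}$. \qed

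\subsection{A common step for Theorems \ref{th:sgb} and \ref{th:lower}}

Let $\beta$ be flat with entries of absolute value $a$, so that $\norm\beta^2=ska^2$. Let $J\ge1$ be real, with $nR(\beta)\le(1-\varepsilon)N_J$. Suppose that
\begin{align}
v_g^\top Q_{g,i}v_g&\le(1+4\delta)\,na^2J\,\frac{D(Q_{g,i})}{2\ell}\qquad\text{for all }g\in\cH\text{ and all }i,\label{eq:H1}\\
\norm z^2&\ge(1-3\delta)\,n(\norm\beta^2+\sigma^2).\label{eq:H2}
\end{align}
Then \eqref{eq:hidden} holds, because
\[
\frac{n\,v_g^\top Q_{g,i}v_g}{\norm z^2\,D(Q_{g,i})}\le\frac{1+4\delta}{1-3\delta}\cdot\frac{nR(\beta)}{N_J}\le1-4\delta .
\]

Let $\cE$ be the event that every block has its singular values in $[\sqrt n/4,2\sqrt n]$ and that, in every relevant group, the $k$ active columns have their squared singular values in $[(1-\delta)n,(1+\delta)n]$. It is determined by $(\Gamma,\beta)$, and $P(\cE)=1-o(1)$ by (F1) and \eqref{A}. On $\cE$,
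\[
v_g^\top Qv_g\le(1+\delta)nka^2\norm Q .
\]
Since $D(Q)/(2\ell)=\max\{\norm Q,\norm Q_F/(4\sqrt\ell)\}$, the inequality in \eqref{eq:H1} holds on $\cE$ for a score $Q$ whenever
\begin{equation}\label{eq:spread}
J\ge k\qquad\text{or}\qquad\norm Q_F\ge4k\sqrt\ell\,\norm Q/J .
\end{equation}
We will also use $(\sqrt{1+\delta}+\delta)^2\le1+4\delta$.

\subsection{Proof of Theorem \ref{th:sgb}}

Put $J=\max\{1,256k\sqrt{\ell/b}\}$, so that the hypothesis reads $nR(\beta)\le(1-\varepsilon)N_J$. Take $\cH=S$. Then $z=y\sim\mathcal N(0,(\norm\beta^2+\sigma^2)I)$, and \eqref{eq:H2} has probability $1-o(1)$.

Consider a group base-learner with penalty $\lambda$. The non-zero eigenvalues of its score matrix are $f(d^2)$, where $d$ runs through the singular values of $X_g$ and $f(x)=1-\lambda^2/(x+\lambda)^2$. The function $f$ is non-decreasing and $f(x)/x$ is non-increasing. On $\cE$ these eigenvalues therefore differ by a factor of at most 64. Thus $\norm Q_F\ge\sqrt b\,\norm Q/64$, and \eqref{eq:spread} holds.

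The score matrix of an individual base-learner is $Q=\alpha\,\widehat x_j\widehat x_j^{\,\top}$. For $j$ in a relevant group $g$, the variable $\ip{\widehat x_j}{v_g}-\beta_j\norm{x_j}$ is centred normal with variance at most $ka^2$. There are at most $n^2$ such columns. So on $\cE$, outside an event of probability $2/n$, all of them satisfy
\[
|\ip{\widehat x_j}{v_g}|\le a\sqrt{(1+\delta)n}+a\sqrt{6k\log n}\le(\sqrt{1+\delta}+\delta)\,a\sqrt{nJ}.
\]
The last step uses $nJ\ge256k\sqrt{n\ell}\ge k\ell$ and $\log n\le c\ell$. This gives \eqref{eq:H1}.

None of these events depends on $\alpha$. Apply Lemma~\ref{lem:hidden} with $L=b+1$ and $M=\lceil n^4/\nu\rceil$, for which $LM\le G^{7c}$. A union bound over the mixing parameters proves the first claim, with probability $1-o(1)$.

It remains to control the later iterations. By (F1) applied to $X^\top$, we have $XX^\top\succeq(p/4)I$ with probability $1-o(1)$. For every $u$ there is then a column with $\ip{x_j}u^2\ge\norm u^2/4$, and on $\cE$ it satisfies $\ip{\widehat x_j}u^2\ge\norm u^2/(16n)$. The individual score of this column is at least $\alpha\norm u^2/(16n)$. The non-zero eigenvalues of the score matrix of its group are at least $(1-\alpha)/(64b)$, so the group score is at least $(1-\alpha)\norm u^2/(1024bn)$. The largest score is therefore at least $\norm u^2/(1024n^2)$.

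By \eqref{eq:descent}, each iteration multiplies $\norm u^2$ by at most $1-\kappa$, where $\kappa=\nu/(1024n^2)$. On $\cE$ it changes the coefficients by at most $4\nu\norm u/\sqrt n$. The total change after iteration $M$ is thus at most
\[
\frac{4\nu}{\sqrt n}\cdot\frac2\kappa\,e^{-\kappa M/2}\norm y\le8192\,n^{3/2}e^{-n^2/2048}\norm y\le e^{-n}\norm y .
\]
So the estimate, restricted to the relevant groups, never has norm above $e^{-n}\norm y$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Draw $\beta$ independently of $(X,\xi)$ as follows. Choose $s$ groups uniformly, choose $k$ variables uniformly in each of them, and give these variables the coefficient $a=r/\sqrt{sk}$. Let $\cH$ be the set of relevant groups all of whose scores satisfy the inequality in \eqref{eq:H1}. It is determined by $(\Gamma,\beta)$. We show that it contains most relevant groups.

If $J=k$, then $\cH=S$ on $\cE$ by \eqref{eq:spread}. Otherwise fix a relevant group $g$ and one of its scores $Q$ that violates \eqref{eq:spread}. Normalize $\norm Q=1$, so that $\norm Q_F^2\le16k^2\ell$. Call a column $x_j$ of $X_g$ \emph{heavy} if
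\[
\norm{Qx_j}^2>\frac{\delta^4n}{2k^3}.
\]
This property depends only on $\Gamma$. If $\norm{X_g}\le2\sqrt n$, then
\[
\sum_j\norm{Qx_j}^2=\norm{QX_g}_F^2\le64nk^2\ell ,
\]
and there are at most $128k^5\ell/\delta^4$ heavy columns.

Suppose that $\cE$ holds and that at most $J$ active columns are heavy. Write $v_g=v'+v''$, where $v'$ collects the heavy active columns. Then
\[
\norm{Q^{1/2}v'}\le a\sqrt{(1+\delta)nJ}
\]
and
\[
\norm{Q^{1/2}v''}^2\le\norm{v''}\,\norm{Qv''}\le a\sqrt{2nk}\cdot ka\,\delta^2\sqrt{\frac n{2k^3}}=\delta^2na^2 .
\]
Hence $v_g^\top Qv_g\le(1+4\delta)na^2J$, and $Q$ satisfies the inequality in \eqref{eq:H1}.

Given $\Gamma$ and $S$, the active columns of $g$ form a uniform subset of size $k$. If $\norm{X_g}\le2\sqrt n$, the probability that some score violating \eqref{eq:spread} has more than $J$ heavy active columns is at most
\[
L\binom k{J+1}\Big(\frac{128k^5\ell}{\delta^4b}\Big)^{J+1}\le\Big(\frac{128c}{\delta^4}\Big)^{J+1}=o(1),
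\]
by \eqref{eq:budget}. By Markov's inequality, $\cE$ and $|\cH|\ge(1-\delta)s$ hold together with probability $1-o(1)$.

Condition on such a value of $(\Gamma,\beta)$. The summands of $z$ are independent and rotation invariant, and the $v_g$ have fixed lengths. Hence
\[
\mathbb E\norm z^2=\sum_{g\in\cH}\norm{v_g}^2+n\sigma^2\ge(1-\delta)^2n(r^2+\sigma^2).
\]
In the expansion of $\norm z^2$ all terms are uncorrelated. The inner product of two distinct summands $\zeta,\zeta'$ has variance $\mathbb E\norm\zeta^2\,\mathbb E\norm{\zeta'}^2/n$, and $\norm{\sigma\xi}^2$ has variance $2n\sigma^4$. Therefore
\[
\operatorname{Var}\norm z^2\le\frac2n\big(\mathbb E\norm z^2\big)^2 ,
\]
and Chebyshev's inequality gives \eqref{eq:H2} with probability $1-o(1)$.

By Lemma~\ref{lem:hidden}, with probability $1-o(1)\ge1-\varepsilon$ at least $(1-\delta)s$ relevant groups are not selected in the first $M$ iterations. This probability is an average over $\beta$, so the bound holds for some fixed $\beta$. Each unselected relevant group contributes $r^2/s$ to the squared error. \qed

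\subsection{Proof of Theorem \ref{th:upper}}

Let $T$ be the set of active variables, and put $\Lambda=16J/\delta$ and $t=\log(n^2b(M_0+1))$. The hypotheses give
\[
2\ell\le N\le n,\qquad |T|\le\frac{JN}{2\ell}\le cN,\qquad Jt=o(1)\,\ell ,
\]
and there are at most $n$ relevant groups. Consider the restricted run that uses only the base-learners $V\subseteq T$, both for selection and for stopping. Its residuals depend only on $(X_T,\xi)$ and are independent of all other columns. With probability $1-o(1)$ the following three statements hold, the first two for all non-zero residuals $u$ of the restricted run.
\begin{enumerate}
\item[(i)] $\ip{x_j}u^2\le2t\norm u^2$ for every inactive variable $j$ in a relevant group.
\item[(ii)] $\norm{X_V^\top u}^2\le(2+\delta)\ell\norm u^2$ for every base-learner $V$ in an irrelevant group.
\item[(iii)] The squared singular values of the matrix $(X_T,\xi)$ lie in $[(1-\delta)n,(1+\delta)n]$, and $\norm{X_T^\top\xi}\le\delta\sqrt{nN}$.
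\end{enumerate}
Statement (i) is a union bound over at most $nb(M_0+1)$ standard normal variables. For (ii), apply (F2) at the level $\ell+J\log b+t=(1+o(1))\ell$ to at most $Gb^J(M_0+1)$ chi-square variables with at most $J$ degrees of freedom. The first part of (iii) is (F1). For the second part, $\norm{X_T^\top\xi}^2/\norm\xi^2$ is $\chi^2_{|T|}$, and by (F2) it is at most $2|T|+3\log n\le5cN$ with probability at least $1-1/n$.

\medskip\noindent\emph{The two runs coincide.} A singular value $d$ of $X_V$ contributes to the score matrix $Q_V$ the eigenvalue
\[
\frac{2d^2}{\lambda_V}\cdot\frac12\Big(\frac1{1+x}+\frac1{(1+x)^2}\Big),\qquad x=\frac{d^2}{\lambda_V}.
\]
The second factor lies in $[1-3x/2,1]$. For $V\subseteq T$, (iii) gives $x\le2/\Lambda$. Hence
\begin{equation}\label{eq:sandwich}
\Big(1-\frac{3\delta}{16J}\Big)Z_V(u)\le\frac{\Lambda n}{2\norm u^2}\,u^\top Q_Vu\le Z_V(u),
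\end{equation}
where the upper bound holds for all $V$ and the lower bound for $V\subseteq T$.

Fix a non-zero residual $u$ of the restricted run, and put $Z^*=\max_{V\subseteq T}Z_V(u)$ and $\overline Z=\max\{Z^*,\tau\}$. We claim that
\begin{equation}\label{eq:gap}
Z_V(u)\le\Big(1-\frac\delta{4J}\Big)\overline Z\qquad\text{for all }V\not\subseteq T .
\end{equation}
In an irrelevant group this follows from (ii), since $(2+\delta)\ell\le(1-\delta/4)\tau$. In a relevant group, (i) and $2t\le\tau\delta/(2J)$ give
\[
\frac{\norm{X_V^\top u}^2}{\norm u^2}\le\overline Z\Big(1+\frac{\delta|V\cap T|}J+\frac{\delta|V\setminus T|}{2J}\Big)\le\overline Z\Big(w_V-\frac\delta{2J}\Big).
\]
Dividing by $w_V\le2$ proves \eqref{eq:gap}.

If $Z^*\le\tau$, then \eqref{eq:gap} shows that both runs stop. If $Z^*>\tau$, neither run meets the threshold rule, and by \eqref{eq:sandwich} and \eqref{eq:gap} every maximizer of $Z_V(u)$ or of $u^\top Q_Vu$ is a subset of $T$. By induction the actual run equals the restricted run, in both versions of the algorithm.

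\medskip\noindent\emph{The error at stopping.} Let $h=\beta-\widehat\beta$. It is supported on $T$, and the final residual is $u=X_Th+\sigma\xi$. By (iii),
\begin{equation}\label{eq:res}
(1-\delta)n(\norm h^2+\sigma^2)\le\norm u^2\le(1+\delta)n(\norm h^2+\sigma^2).
\end{equation}
If $u=0$, then $h=0$. Suppose next that the run stops because $\max_VZ_V(u)\le\tau$. Let $T_g$ be the set of active variables in group $g$. If $k_g\le J$, then $T_g$ is itself a base-learner. If $k_g>J$, we average over its subsets of size $J$. In both cases
\[
\norm{X_{T_g}^\top u}^2\le\max\{1,k_g/J\}\,(1+\delta)\tau\norm u^2 .
\]
Summing over the groups gives $\norm{X_T^\top u}^2\le(1+\delta)^2N\norm u^2$. On the other hand, (iii) gives
\[
\norm{X_T^\top u}\ge(1-\delta)n\norm h-\delta\sigma\sqrt{nN}.
\]
Together with \eqref{eq:res},
\[
n\norm h^2\le\Big(\frac{(1+\delta)^{3/2}+\delta}{1-\delta}\Big)^2N(\norm h^2+\sigma^2)\le(1+\varepsilon)N(\norm h^2+\sigma^2).
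\]
Solving for $\norm h^2$ gives the first term of the bound.

Finally, suppose that all $M_0$ iterations are carried out. In each of them $Z^*>\tau\ge2$, so by \eqref{eq:sandwich} the selected score is at least $\norm u^2/(\Lambda n)$. By \eqref{eq:descent} the final residual satisfies $\norm u^2\le e^{-2n}\norm y^2$. Since $\norm y^2\le(1+\delta)n(\norm\beta^2+\sigma^2)$ by (iii), \eqref{eq:res} gives
\[
\norm h^2+\sigma^2\le e^{-n}(\norm\beta^2+\sigma^2),
\]
and hence $\norm h^2\le e^{-n}\norm\beta^2$. \qed

\subsection{Proof of Corollary \ref{cor}}

For any fixed $c>0$, condition \eqref{A} and the inequalities $LM\le G^c$ and $J\log(nb/\nu)\le c\ell$ hold for large $n$. So does \eqref{eq:budget}, because $L(k^6\ell/(cb))^{J+1}\le b^{-\gamma+o(1)}$. Part (a) is Theorem~\ref{th:lower} with a sufficiently small tolerance.

The lower bound in (b) is trivial for $\sigma=0$. For $\sigma>0$ take $r^2=(1-\varepsilon/2)e_J$. Then
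\[
\frac{nr^2}{(r^2+\sigma^2)N_J}=\frac{1-\varepsilon/2}{1-\varepsilon N_J/(2n)}
\]
stays below a constant smaller than one, and Theorem~\ref{th:lower} applies with a sufficiently small tolerance. The upper bound is Theorem~\ref{th:upper} with a sufficiently small tolerance, since $N\le N_J$ and $M_0\le n^3$ for large $n$. \qed

\end{document}
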